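# Stop Before You Know Who: Optimal Early Stopping with Heterogeneous Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

A treatment that helps on average can still harm a group of participants. Adam et al. proposed CLASH to stop such experiments early. Its guarantees are asymptotic and assume that a learner recovers each participant's conditional treatment effect. We give a stopping test, HALT, that limits unnecessary stopping at every sample size with no assumption on any learner, and we prove that it stops at the optimal rate.

Suppose that the covariates take $K$ values, a fixed share of the population is harmed, and at most $r$ latent groups benefit. The optimal stopping time is then of order $K^{4r/(4r+1)}$, or $K^{2r/(2r+1)}$ if the covariate values are equally likely. Our upper and lower bounds also match in the effect size and the error level. For equally likely values we find the exact exponent for every distribution of weak effects, and it is always below one. Harm can thus be detected polynomially earlier than any method can learn who is harmed.

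## 1 Introduction

Clinical trials and A/B tests are monitored so that they can be stopped if the treatment proves harmful. Monitoring the average effect is not enough, because a benefit to the majority can hide harm to a minority. Adam et al. [1] addressed this with CLASH, which estimates each participant's conditional average treatment effect (CATE) and gives more weight to those who appear harmed. They proved that the weights converge to the indicators of harm if the CATE estimates are consistent [1, Thm. 3.2]. They also proved that unnecessary stopping vanishes asymptotically, provided that outcomes are bounded, the estimates are uniformly consistent, and their estimated variances are uniformly $o_p(1/\log n)$ [1, Thm. 3.3].

These guarantees apply only once the harmed participants can be identified, which may be late. Consider a software update tested on $K$ equally common device configurations. It worsens a metric by $\delta$ on an unknown quarter of them and improves it by $\delta$ on the rest. No learner can produce accurate weights until the number of participants far exceeds $K/\delta^2$. We show that order $K^{2/3}/\delta^2$ participants are sufficient, and necessary, to stop the experiment.

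In this paper, we develop Hankel Analysis of Latent Treatment effects (HALT) and improve on the guarantees of [1] in three ways.

1. HALT has exact error control for every sample size, covariate space and learner. Under the assumptions of [1], it retains the asymptotic guarantees of CLASH (Thm. 3.2).
2. It attains the minimax stopping time for populations made of latent groups, jointly in $K$, the effect size and the error level (Thm. 3.3).
3. For equally likely covariate values, it is rate-optimal for each individual distribution of weak effects (Thm. 3.4).

Tests for effects of opposite sign go back to Gail and Simon [7]. The sequential tests of Shi et al. [13] and Yu et al. [17] rest on effect estimates and have asymptotic guarantees. Martingale methods [12, 15] obtain validity by choosing weights or bets from past data. We include such a rule as one component, but show that nonnegative weights of this kind are polynomially suboptimal (Prop. 3.1). Against unrestricted alternatives, testing whether a Gaussian mean lies in an orthant is as hard as estimating it, up to logarithms [2]. Faster rates must therefore use the structure of the population.

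The closest work is that of Brennan et al. [3], who showed that positive effects can be detected among many hypotheses before they can be identified. Their general bound is stated through a distance between distribution functions, and their matching rates concern a two-point Gaussian mixture with no negative effects. Here the negative effects determine the rate, and the covariate distribution is unknown.

Several of our tools are borrowed. Moments of a population of coin biases are used in [10, 14], and moment matrices and quadrature for mixtures in [11, 16]. At a fixed error level, our rate for equally likely covariates corresponds to the rate of Wu and Yang [16] for estimating a mixture with $r+1$ atoms. Our lower bounds combine moment matching [2, 4] with the heavy-element construction from closeness testing [5, 6]. To our knowledge, the optimal stopping times below were not previously known.

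## 2 Background and Setup

### 2.1 Randomized Experiment

Participants $(x_i,d_i,y_i)$ are independent and identically distributed. The treatment $d_i\in\{0,1\}$ is a fair coin independent of the covariates $x_i$. As in [1, Thm. 3.3], outcomes are bounded; we scale them to $[0,1]$. Larger outcomes are worse. The CATE is
$$\tau(x)=\mathbb E[y_i\mid d_i=1,x_i=x]-\mathbb E[y_i\mid d_i=0,x_i=x].$$

We summarize participant $i$ by a *vote* $z_i\in\{-1,1\}$, drawn with mean $(2d_i-1)(2y_i-1)$ using independent randomness. For binary outcomes no extra randomness is involved. In all cases $\mathbb E[z_i\mid x_i]=\tau(x_i)$.

Our lower bounds use the binary model
$$y_i\mid x_i,d_i\sim\mathrm{Bernoulli}\Big(\frac{1+(2d_i-1)\tau(x_i)}2\Big).\tag{1}$$
In this model $d_i$ is independent of $(x_i,z_i)$, so covariates and votes carry all the information.

### 2.2 Early Stopping for Harm

The null hypothesis of no group harm is
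$$H_0:\ \tau(x_1)\le0\ \text{ almost surely}.$$
A stopping test is a possibly randomized stopping time $T$. It has *level* $\alpha$ if $\mathbb P(T<\infty)\le\alpha$ under every distribution in $H_0$. Throughout, $\alpha\le1/10$ and $L=\log(1/\alpha)$.

### 2.3 Stopping with Heterogeneous Populations

Fix a partition of the covariate space into $K$ *cells*. Error control will hold for any partition. When studying stopping times, we identify $x$ with its cell, so that $x\in\{1,\dots,K\}$. For example, ten binary covariates give $K=1024$.

Let $\mathcal A(K,r,\delta,\gamma)$ be the set of populations for which

- $\mathbb P(\tau(x_1)\ge\delta)\ge\gamma$, and
- $\tau$ takes at most $r$ distinct negative values.

The cell probabilities, the outcome distributions and the values of $\tau$ are otherwise arbitrary and unknown. If covariates determine membership in $M$ latent groups, as in the main simulations of [1], and one group is harmed, then we may take $r=M-1$.

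## 3 Hankel Analysis of Latent Treatment Effects (HALT)

We first explain why weighting participants is slow. We then describe HALT and state its guarantees.

### 3.1 Motivation

CLASH aims to learn the weights $w_i^*=\mathbf 1\{\tau(x_i)>0\}$. The standard way to obtain exact error control is to compute each weight $w_i\in[0,1]$ from $x_i$ and earlier participants, and to apply a supermartingale inequality to $\sum_iw_iz_i$ or $\prod_i(1+w_iz_i)$. Such tests are *drift-proof*: they keep their level if $\tau(x_i)$ in (1) is replaced by any $\tau_i\in[-1,0]$ determined by $x_i$ and the past. Prop. 3.1 (proved in App. B.1) limits both approaches.

**Proposition 3.1 (Learning who is harmed is slow).** *Consider model (1) with $K\ge3$ equiprobable cells and $0<\delta\le1/2$. Independently in each cell, draw the effect to be $\delta$ with probability $1/4$ and $-\delta$ otherwise. Averaging over this draw:*

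*(a) Any weight $\hat w_i\in[0,1]$ computed from $n$ participants satisfies*
$$\mathbb E|\hat w_i-w_i^*|\ge\tfrac18e^{-3\delta^2(1+n/K)}.$$

*(b) If $\delta\le1/(5\log K)$ and $n\le K/(70\delta^2\log K)$, every drift-proof test of level $\alpha$ satisfies $\mathbb P(T\le n)\le\alpha+K^{-1/2}$.*

To stop sooner, we look for evidence that harm exists without locating it. In this example, the first two moments of the effects do not help. They agree with those of a harmless population that has effect $0$ with probability $3/4$ and $-2\delta$ otherwise. The third moment does help: $\tau(\tau+\delta)^2$ is nonpositive under $H_0$, but here it has mean $\delta^3$.

The factor $(\tau+\delta)^2$ acts as a weight. It need not be estimated accurately, because two other participants from the same cell give an unbiased estimate of it. That estimate can be negative, and HALT allows this.

### 3.2 Method

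At a checkpoint with $n$ participants, HALT has two stages. It considers every order $k\ge1$ and every panel size $B\in\{1\}\cup\{3^j:j\ge1,\ 3^j\le n/K\}$.

**Stage 1: Estimate moments.** Within each cell, cut the participants, in order of arrival, into *blocks* of size $kB$, and ignore the remainder. Let $N$ be the total number of blocks. Cut block $m$ into $k$ panels of size $B$, and let $v_{m,1},\dots,v_{m,k}\in\{-1,1\}$ be the majority votes of these panels. Set
$$S_j=\sum_{m=1}^Nv_{m,1}\cdots v_{m,j},\qquad1\le j\le k.$$
For $0\le i,j\le\lfloor(k-1)/2\rfloor$, define the Hankel matrix
$$H_{ij}=\begin{cases}S_{i+j+1},&k\text{ odd},\\ \tfrac12(S_{i+j+1}+S_{i+j+2}),&k\text{ even}.\end{cases}$$

**Stage 2: Early stopping.** Put $\rho_1=1$ and $\rho_B=n/(KB)$ for $B>1$. Stop if, for some pair $(k,B)$,
$$\lambda_{\max}(H)>b:=k\sqrt{2N\ell},\qquad\ell:=\log\frac{k2^{k+4}\rho_B}{\alpha}.\tag{2}$$
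Stop also if
$$\sum_{i=1}^nw_iz_i>\sqrt{2n\log(2/\alpha)},\tag{3}$$
where $w_i\in[0,1]$ is any weight computed from $x_i$ and participants $1,\dots,i-1$.

Only pairs with $kB\le n$ can trigger (2), and the pair $k=B=1$ is a test of the average effect. Rule (2) uses no knowledge of $\delta$, $\gamma$, $r$ or the cell probabilities. Rule (3) is the standard martingale rule discussed above, and it can use CLASH weights fitted by progressive validation. Our optimality results use (2) alone.

### 3.3 Properties

Our first theorem (proved in App. B.2) gives error control without the learner assumptions or the limit in [1, Thm. 3.3].

**Theorem 3.2 (HALT limits unnecessary stopping).** *For every $n$, covariate space, partition and learner, HALT stops with probability at most $\alpha$ under $H_0$.*

*If instead $\mathbb P(\tau(x_1)>0)>0$ and $\mathbb E|w_i-w_i^*|\to0$ as $i\to\infty$, its stopping probability tends to one. This remains true for levels $\alpha_n$ with $\log(1/\alpha_n)=o(n)$.*

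With $\alpha_n\to0$, unnecessary stopping vanishes for every learner, while consistent weights still give power tending to one.

Our main theorem (proved in App. B.3) says how early one can stop without consistent weights. Define
$$R_k=\frac{K^{1-1/k}L^{1/k}+L}{\delta^2},\qquad R_k'=\Big(\frac{K^{2k-2}L}{\delta^{2k}}\Big)^{1/(2k-1)}.$$

**Theorem 3.3 (HALT stops at the minimax rate).** *Fix an integer $r\ge0$ and $\gamma\in(0,1)$, and let $k=2r+1$. There are $c,C,\delta_0>0$, depending only on $r$ and $\gamma$, such that the following hold for all $K\ge1$, $\delta\in(0,1]$ and $\alpha\le1/10$.*

*(a) If $n\ge C(R_k+R_k')$, then HALT stops with probability at least $1-\alpha$ on every population in $\mathcal A(K,r,\delta,\gamma)$. If the cells are equiprobable, $n\ge CR_k$ suffices.*

*(b) Let $\delta\le\delta_0$. If a level-$\alpha$ test has $\mathbb P(T\le n)\ge1/2$ throughout $\mathcal A(K,r,\delta,\gamma)$, then $n\ge c(R_k+R_k')$. If this is required only for equiprobable cells, then $n\ge cR_k$.*

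For fixed $\alpha$ and $\delta\le\delta_0$, the optimal stopping times have the following orders.

| Benefited groups | Equiprobable cells | Arbitrary cell probabilities |
|---|---|---|
| $0$ | $1$ | $1$ |
| $1$ | $K^{2/3}$ | $K^{4/5}$ |
| $2$ | $K^{4/5}$ | $K^{8/9}$ |
| $r$ | $K^{2r/(2r+1)}$ | $K^{4r/(4r+1)}$ |

The population of Prop. 3.1 lies in $\mathcal A(K,1,\delta,1/5)$ with probability tending to one. For fixed $\alpha$ and $\delta\le1/(5\log K)$, HALT therefore stops earlier there than every drift-proof test, by a factor of order at least $K^{1/3}/\log K$. Formally setting $k=2$ in $R_k+R_k'$ gives the sample complexity of closeness testing [5].

Covariates may also predict group membership only partly, in which case $\tau$ can take many negative values. Call a compactly supported probability measure $G$ with $G((0,\infty))>0$ an *effect profile*. Its *order* $k(G)$ is the least $k\ge1$ such that no finitely supported probability measure on $(-\infty,0]$ has the same first $k$ moments as $G$.

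For $G$ supported on $[-1,1]$, let $\mathcal G(K,\delta,G)$ contain the populations with equiprobable cells and $|\tau|\le\delta$ for which the law of $\tau(x_1)/\delta$ is within $10/\sqrt K$ of $G$ in Wasserstein-1 distance. The next theorem is proved in App. B.4.

**Theorem 3.4 (HALT is optimal for every effect profile).** *Every effect profile $G$ on $[-1,1]$ has finite order $k=k(G)$. There are $c,C,\delta_0,K_0>0$, depending only on $G$, such that for $K\ge K_0$, $0<\delta\le\delta_0$ and $\alpha\le1/10$:*

*(a) If $n\ge CR_k$, then HALT stops with probability at least $1-\alpha$ throughout $\mathcal G(K,\delta,G)$.*

*(b) If a level-$\alpha$ test has $\mathbb P(T\le n)\ge1/2$ throughout $\mathcal G(K,\delta,G)$, then $n\ge cR_k$.*

The competing test in (b) may know $G$ and $\delta$, while HALT knows neither. With one harmed and one benefited group, Lemma A.4 gives $k(G)=1$, $2$ or $3$ according as the average effect is positive, zero or negative. The optimal stopping time then grows as $1$, $K^{1/2}$ or $K^{2/3}$. For every fixed $G$, $\delta\le\delta_0$ and $\alpha$, it is $o(K)$, so the experiment can be stopped while most cells are still empty.

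### 3.4 The Decision to Stop

An experiment with $J$ planned checkpoints can run HALT at level $\alpha/J$ at each of them. Open-ended monitoring costs only a constant factor, if the schedule is set from the smallest harm of interest (App. B.5).

**Corollary 3.5 (Optimal expected stopping time).** *Take any of the classes in Thms. 3.3 and 3.4, in the range of its lower bound, and let $R$ be its rate. Run HALT at checkpoints $2^j\lceil R\rceil$ with levels $\alpha4^{-j}$, $j\ge1$. The resulting test has level $\alpha$ and satisfies $\mathbb ET=O(R)$ throughout the class. Every level-$\alpha$ test has $\sup\mathbb ET=\Omega(R)$ over the class.*

A signal from (2) shows that someone is harmed, but does not say who. It can support pausing the whole experiment. Excluding only the harmed group may need far more data, by Prop. 3.1(a).

## 4 Discussion and Limitations

Detecting harm is polynomially easier than identifying the harmed group, and HALT attains the optimal rate with exact error control. It is a new test, so we make no finite-sample claim about the original cross-validated CLASH statistic.

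Our results are theoretical. The constants are large, and we do not determine their optimal dependence on $r$, $\gamma$ or $G$. When a simple covariate rule describes the harmed group, a good learner in (3) may stop well before (2). Finally, HALT relies on identically distributed participants, as does [1]. Prop. 3.1(b) shows that its rates are unattainable if validity under arbitrary drift is required.

## A Supporting Results

Write $n_x$ for the number of participants in cell $x$. For odd $B$, let $\psi_B(t)$ be the mean of the majority of $B$ independent votes with mean $t$.

**Lemma A.1 (Majorities amplify weak effects).** *The function $\psi_B$ is odd and increasing. Its slope $a_B=\psi_B'(0)$ satisfies $a_1=1$, $\sqrt{B/2}\le a_B\le\sqrt B$, and $|\psi_B(t)-a_Bt|\le(a_B|t|)^3/3$.*

*Proof.* Write $B=2h+1$. A vote decides the majority exactly when the other votes tie, so
$$\psi_B'(t)=B\binom{2h}h4^{-h}(1-t^2)^h.$$
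For $h\ge1$ we have $1/(2\sqrt h)\le\binom{2h}h4^{-h}\le1/\sqrt{2h+1}$, which bounds $a_B$. Now integrate $0\le1-(1-t^2)^h\le ht^2$ and use $h\le a_B^2$. ∎

**Lemma A.2 (Block counts concentrate).** *Let $m\ge1$ be an integer, $f_x\in[0,1]$, and $W=\sum_xf_x\lfloor n_x/m\rfloor$. With probability at least $1-\alpha/10$,*
$$|W-\mathbb EW|\le3\sqrt{L\,\mathbb EW}+3L.$$

*Proof.* We use two published facts. First, if $X$ is a finite sum of independent Bernoulli variables, then $\lfloor X/m\rfloor$ is distributed as such a sum [8, Prop. 4.2]. (The case of repeated success probabilities follows from that of distinct ones by a limit.) Second, multinomial counts are negatively associated [9]. In particular, $\mathbb E\prod_xg_x(n_x)\le\prod_x\mathbb Eg_x(n_x)$ for nonnegative functions $g_x$ that are all monotone in the same direction.

For every real $u$, these facts and $e^{uf_x}-1\le f_x(e^u-1)$ give
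$$\mathbb Ee^{uW}\le\exp\{(e^u-1)\mathbb EW\}.$$
This is the Poisson moment generating function. Hence $\mathbb P(|W-\mathbb EW|>\sqrt{2t\,\mathbb EW}+t)\le2e^{-t}$. Take $t=3L$. ∎

**Lemma A.3 (Choice of panel size).** *Fix $k\ge1$, $\gamma,\theta_0\in(0,1]$ and $\Gamma\ge1$, and put $A=2k/\gamma$. Let $\delta\le\theta_0$ and $n\ge CR_k$, where $C$ is sufficiently large in terms of these four constants.*

- *If $n<AK$, set $B=1$ and $\mu=n^k/K^{k-1}$.*
- *Otherwise let $B$ be the largest power of $3$ not exceeding $\min\{n/(AK),\theta_0^2/\delta^2\}$, and set $\mu=n/B$.*

*Put $\theta=a_B\delta$. For the pair $(k,B)$:*

*(i) $\min\{\theta_0/3,K^{-1/(2k)}\}\le\theta\le\theta_0$ and $\mu\theta^{2k}\ge\Gamma\ell\ge\Gamma L$.*

*(ii) Any set of cells of probability at least $\gamma$ contains at least $c_1\mu$ blocks in expectation, where $c_1>0$ depends only on $k$ and $\gamma$.*

*(iii) If $n\ge AK$ or the cells are equiprobable, then $\mathbb EN\le\mu$.*

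*Proof.* (i) We always have $\theta\le\sqrt B\delta\le\theta_0$. The assumption on $n$ gives $n\delta^2/K\ge C(L/K)^{1/k}$ and $n\delta^2\ge CL$. There are three cases.

- If $n<AK$, then $\theta^2>n\delta^2/(AK)\ge(C/A)K^{-1/k}$. Also $\mu\theta^{2k}=K(n\delta^2/K)^k\ge C^kL$ and $\ell=L+\log(k2^{k+4})$.
- If $1\le n/(AK)\le\theta_0^2/\delta^2$, then $AK\le\mu<3AK$ and $\theta^2\ge n\delta^2/(6AK)\ge\frac C{6A}(L/K)^{1/k}$. Hence $\mu\theta^{2k}\ge(\frac C{6A})^kL$, while $\ell\le L+\log(3Ak2^{k+4})$.
- Otherwise $\theta^2\ge\theta_0^2/6$ and $\mu\ge n\delta^2\ge CL$, while $\ell\le L+\log(k2^{k+4}\mu)$.

In each case, (i) holds for large $C$.

(ii) If $n\ge AK$, then $\mu\ge AK$, and the expectation is at least $\gamma\mu/k-K\ge\gamma\mu/(2k)$.

Now let $n<AK$. We may assume $n\ge k$. For $X\sim\mathrm{Bin}(n,p)$ and $\lambda=np$, we claim
$$\mathbb E\lfloor X/k\rfloor\ge(4k)^{-k}\lambda\min(1,\lambda)^{k-1}.$$
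For $\lambda\ge2k$, use $\lambda/k-1\ge\lambda/(2k)$. For $\lambda<2k$, split the trials into $k$ sets of size at least $n/(2k)$. Every set contains a success with joint probability at least $(1-e^{-\lambda/(2k)})^k\ge(\lambda/(4k))^k$. This proves the claim.

Discard the cells of probability below $\gamma/(2K)$. The remaining cells of the set have total probability at least $\gamma/2$, and each has $\min(1,\lambda)\ge n/(AK)$. Summing the claim gives (ii).

(iii) If $n\ge AK$, then $N\le n/B=\mu$. Otherwise, for equiprobable cells, $\mathbb EN\le\sum_x\mathbb E\binom{n_x}k\le K(n/K)^k=\mu$. ∎

The next lemma adapts the classical Gauss–Radau quadrature.

**Lemma A.4 (The order of a profile).** *Let $G$ be an effect profile. There is a least degree $s$ of a nonzero polynomial $g$ with $\int tg(t)^2\,dG\ge0$. For some monic $q$ of degree $s$, one of the following holds:*

- *$k(G)=2s+1$ and $\int tq^2\,dG>0$;*
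- *$k(G)=2s+2$ and $\int tq^2\,dG=0<\int t^2q^2\,dG$.*

*Proof.* The degree $s$ exists because $\int t(t+a)^{2m}\,dG>0$ for large $m$, where $a>0$ bounds the support of $G$ in absolute value.

Let $\Lambda(g)=-\int tg(t)\,dG$. Then $\Lambda(g^2)>0$ for nonzero $g$ of degree below $s$. So there is a monic $q$ of degree $s$ with $\Lambda(qg)=0$ whenever $\deg g<s$. For such $g$ we have $\Lambda((q+g)^2)=\Lambda(q^2)+\Lambda(g^2)$. The definition of $s$ therefore forces $\int tq^2\,dG\ge0$.

The roots $t_1,\dots,t_s$ of $q$ are real and simple. Otherwise $q=((t-u)^2+v^2)g$ with $u,v$ real and $\deg g=s-2$, which would give
$$0=\Lambda(qg)=\Lambda((t-u)^2g^2)+v^2\Lambda(g^2)>0.$$

Let $e_1,\dots,e_s$ be the Lagrange polynomials at these roots, and put $\beta_j=\Lambda(e_j)$. Division by $q$ shows that
$$\Lambda(g)=\sum_j\beta_jg(t_j)\qquad\text{whenever }\deg g\le2s-1.$$
Thus $\beta_j=\Lambda(e_j^2)>0$ and $\beta_jt_j=-\int t^2e_j^2\,dG$. The last integral is positive, since otherwise $te_j=0$ almost surely and $\beta_j=0$. Hence every $t_j$ is negative.

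Let $F$ put mass $\beta_j/|t_j|$ at $t_j$, and mass $\beta_0=1-\sum_j\beta_j/|t_j|$ at zero. By the last display, $F$ and $G$ have the same moments up to order $2s$. In particular, $\beta_0q(0)^2=\int q^2\,dG\ge0$. So $F$ is a probability measure, and $k(G)>2s$. (For $s=0$, we have $q=1$ and $F$ is the point mass at zero.)

If $\int tq^2\,dG>0$, no measure on $(-\infty,0]$ can match $2s+1$ moments. This is the first case.

Otherwise $\int tq^2\,dG=0=\int tq^2\,dF$, so $F$ also matches moment $2s+1$. Since $q$ has no positive root, $\int t^2q^2\,dG>0$. But a measure on $(-\infty,0]$ that integrates $tq^2$ to zero also integrates $t^2q^2$ to zero. Hence $k(G)=2s+2$. ∎

For a measure $G$, let $P_G$ be the law of $n$ participants from model (1) with equiprobable cells and effects $\tau(x)=\delta u_x$, where the $u_x$ are drawn independently from $G$.

**Lemma A.5 (Matching moments hide harm).** *Let $G$ and $F$ be probability measures on $[-a,a]$ with the same first $k-1$ moments, and let $\varepsilon=a\delta\le1/8$. Then*
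$$\mathrm{KL}(P_G\|P_F)\le C_{a,k}\min\{n\delta^2,\ K(n\delta^2/K)^k\}.$$

*Proof.* Votes with means $t,t'\in[-\varepsilon,\varepsilon]$ have divergence at most $(t-t')^2/(1-t'^2)\le5\varepsilon^2$. Joint convexity gives the first bound. This implies the second when $n\delta^2\ge K$, so assume $n\delta^2<K$.

Given the covariates, the cells are independent. Consider a cell with $m$ votes. As reference law, take independent votes with mean $\bar t=\delta\int u\,dF$. Votes with mean $t$ have density
$$\prod_{i=1}^m\big(1+(t-\bar t)\xi_i\big),\qquad\xi_i=\frac{z_i}{1+\bar tz_i}.$$
Under the reference law, the $\xi_i$ are independent and centered, with $|\xi_i|\le2$ and $\mathbb E\xi_i^2\le2$.

We have $|(t-\bar t)\xi_i|\le4\varepsilon\le1/2$, and $\log(1+v)\ge v-v^2$ for $|v|\le1/2$. By Jensen's inequality, the $F$-mixture therefore has density at least $e^{-16m\varepsilon^2}$.

The two mixture densities differ by $\sum_I\Delta_{|I|}\prod_{i\in I}\xi_i$, summed over $I\subseteq\{1,\dots,m\}$. Here $\Delta_j=\int(\delta u-\bar t)^j\,d(G-F)$ vanishes for $j<k$, and $|\Delta_j|\le2(2\varepsilon)^j$. By orthogonality, the chi-squared divergence for this cell, which bounds its KL divergence, is at most
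$$4e^{16m\varepsilon^2}\sum_{j\ge k}\binom mj(8\varepsilon^2)^j\le4\binom mk(8\varepsilon^2)^k\zeta^m,\qquad\zeta=e^{24\varepsilon^2}.$$
For $m\sim\mathrm{Bin}(n,1/K)$,
$$\mathbb E\Big[\binom mk\zeta^m\Big]=\binom nk\Big(\frac\zeta K\Big)^k\Big(1+\frac{\zeta-1}K\Big)^{n-k}\le C_{a,k}\Big(\frac nK\Big)^k,$$
because $n\delta^2<K$. Summing over the $K$ cells completes the proof. ∎

Finally, if an event has probability at least $0.4$ under $P$ and at most $\alpha$ under $Q$, then data processing gives
$$\mathrm{KL}(P\|Q)\ge0.4L-\log2\ge L/11.\tag{4}$$

## B Proofs

### B.1 Proof of Prop. 3.1: Learning who is harmed is slow

Put $\kappa=\log\frac{1+\delta}{1-\delta}\le8\delta/3$.

**Part (a).** Condition on the covariates. Only the $m$ votes in cell $x_i$ are informative about $w_i^*$. Their two possible laws $P_+$ and $P_-$ have KL divergence $m\delta\kappa\le3m\delta^2$. By the Bretagnolle–Huber inequality, the conditional error is at least
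$$\tfrac14\int\min(dP_+,dP_-)\ge\tfrac18e^{-3m\delta^2}.$$
Apply Jensen's inequality with $\mathbb Em\le1+n/K$.

**Part (b).** After averaging over the effects, the data follow (1) with $\tau(x_i)$ replaced by its posterior mean $\tau_i$ given the past. If the earlier votes in a cell sum to $V$, its posterior odds of harm are $e^{\kappa V}/3$. Thus $\tau_i>0$ requires $V>0.4/\delta$.

Replacing $\tau_i$ by $\min(\tau_i,0)$ gives a process on which a drift-proof test stops with probability at most $\alpha$. The two processes can be coupled to agree until some cell's vote total exceeds $0.4/\delta$.

Let $u=5\delta\log K\le1$. Given the effects,
$$\mathbb Ee^{uz_i\mathbf 1\{x_i=x\}}\le\exp\{(u^2+2\delta u)/K\}\le\exp\{35\delta^2\log^2K/K\}.$$
By Ville's inequality, the total in cell $x$ exceeds $0.4/\delta$ by time $n$ with probability at most
$$\exp\{-2\log K+35n\delta^2\log^2K/K\}\le K^{-3/2}.$$
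A union bound over the cells finishes the proof. ∎

### B.2 Proof of Thm. 3.2: HALT limits unnecessary stopping

Condition on the cells of all $n$ participants, and fix $(k,B)$. The blocks are now fixed and the panel majorities are independent. Those in block $m$ have mean $\phi_m=\psi_B(\bar\tau_m)$, where $\bar\tau_m$ is the average of $\tau$ over that block's cell.

Hence $S_j$ has conditional mean $\sum_m\phi_m^j$. By Hoeffding's inequality, it deviates from this mean by more than $\sqrt{2N\ell}$ with probability at most $2e^{-\ell}$.

Let $\bar H$ be the conditional mean of $H$. Since $\sum_B1/\rho_B\le5/2$, the failure probabilities over all $j$, $k$ and $B$ sum to at most $\sum_{k,B}\alpha2^{-k-3}/\rho_B\le\alpha/3$. The matrix $H$ has at most $k$ rows. So under any distribution, with probability at least $1-\alpha/3$,
$$\|H-\bar H\|_{\mathrm{op}}\le b\quad\text{for all }(k,B).\tag{5}$$

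Let $\omega_k(t)=t$ for odd $k$ and $\omega_k(t)=t(1+t)/2$ for even $k$. A polynomial $q$ of degree at most $\lfloor(k-1)/2\rfloor$, with coefficient vector $\mathbf q$, satisfies
$$\mathbf q^\top\bar H\mathbf q=\sum_{m=1}^N\omega_k(\phi_m)q(\phi_m)^2.\tag{6}$$
Under $H_0$, every $\phi_m$ lies in $[-1,0]$, so $\bar H$ is negative semidefinite. On the event (5), rule (2) does not stop.

Next, $\sum_iw_i(z_i-\tau(x_i))$ is a martingale. Given the past and $x_i$, its $i$th increment lies in an interval of length at most $2$. Under $H_0$ we have $w_i\tau(x_i)\le0$, so the Azuma–Hoeffding inequality bounds the probability of (3) by $\alpha/2$. This proves the first claim.

Under the assumptions of the second claim, this martingale and $\sum_i(w_i-w_i^*)\tau(x_i)$ are both $o_p(n)$. Hence $n^{-1}\sum_iw_iz_i\to\mathbb E\max(\tau(x_1),0)>0$ in probability, while the threshold in (3) is $o(n)$. ∎

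We use one consequence of (5) below: on that event, HALT stops whenever $\lambda_{\max}(\bar H)>2b$ for some pair $(k,B)$.

### B.3 Proof of Thm. 3.3: HALT stops at the minimax rate

**Upper bound.** Apply Lemma A.3 with $\theta_0=1$ and a large $\Gamma=\Gamma(r,\gamma)$. Let $t_1,\dots,t_r$ list the negative values of $\tau$, padded with zeros if needed, and set
$$q(t)=\prod_{j=1}^r\big(t-\psi_B(t_j)\big).$$
Then $\|\mathbf q\|_2\le2^r$. Blocks in benefited cells contribute zero to (6), and $tq(t)^2\ge t^k$ for $t\ge0$.

Let $N_+$ count the blocks in cells with $\tau\ge\delta$. In each of them, $\phi_m\ge\psi_B(\delta)\ge2\theta/3$ by Lemma A.1. Since $\mu\ge\Gamma L$, Lemmas A.2 and A.3(ii) give $N_+\ge c_1\mu/2$ with probability at least $1-\alpha/10$. On this event,
$$\lambda_{\max}(\bar H)\ge4^{-r}N_+(2\theta/3)^k\ge c_2\mu\theta^k,\tag{7}$$
where $c_2$ depends only on $r$ and $\gamma$.

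*Case 1: $n\ge AK$, or the cells are equiprobable.* By Lemmas A.2 and A.3(iii), $N\le2\mu$ with probability at least $1-\alpha/10$. Then
$$2b\le4k\sqrt{\mu\ell}\le4k\mu\theta^k/\sqrt\Gamma,$$
which is below (7) for large $\Gamma$. This case needs only $n\ge CR_k$.

*Case 2: $n<AK$, with arbitrary cell probabilities.* Here $B=1$, $\theta=\delta$ and $N\le n$, so $2b\le C_k\sqrt{nL}$. The assumption $n\ge CR_k'$ gives
$$\frac{(\mu\theta^k)^2}n=\frac{n^{2k-1}\delta^{2k}}{K^{2k-2}}\ge C^{2k-1}L.$$
Again (7) exceeds $2b$ for large $C$.

In both cases, the failure probability is at most $\alpha/3+\alpha/5<\alpha$.

**Lower bound for small $K$.** In model (1), the constant effects $\delta$ and $0$ give laws with KL divergence at most $n\delta^2$. By (4), $n\ge L/(11\delta^2)$. For $K\le K_0$ we have $R_k+R_k'\le3K_0L/\delta^2$. We may therefore assume that $K$ exceeds any given $K_0(r,\gamma)$.

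**A hard profile.** If $r=0$, let $G$ be the point mass at $1$, and put $\gamma'=1$. Then $k(G)=1$.

Otherwise put $\gamma'=(1+\gamma)/2$. Let $G$ have mass $\gamma'$ at $1$ and mass $(1-\gamma')/r$ at each of $-D,-2D,\dots,-rD$. The polynomial $g(t)=\prod_j(t+jD)$ has $\int tg^2\,dG>0$, so $k(G)\le2r+1$. After rescaling $t$ by $1/D$, the form $\int tg^2\,dG$ becomes
$$\frac{\gamma'}Dg(1/D)^2-\frac{1-\gamma'}r\sum_{j=1}^rj\,g(-j)^2.$$
For large $D$, this is negative definite on polynomials of degree below $r$. Fix such a $D$. Lemma A.4 then gives $k(G)=2r+1=k$.

Let $F$ be a finitely supported probability measure on $(-\infty,0]$ that matches the first $k-1$ moments of $G$. Let $[-a,a]$ contain both supports, and put $\delta_0=1/(8a)$.

**Lower bound for equiprobable cells.** For large $K$, a population drawn under $P_G$ lies in $\mathcal A(K,r,\delta,\gamma)$ with probability at least $0.9$. Every population drawn under $P_F$ satisfies $H_0$. Thus $P_G(T\le n)\ge0.45$ and $P_F(T\le n)\le\alpha$. Lemma A.5 and (4) give $n\ge cR_k$.

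**Lower bound for arbitrary cell probabilities.** Suppose first that $n\le K$. Choose $\eta\in(0,1/4)$ with $(1-2\eta)\gamma'\ge(1+20\eta)\gamma$, and put $\lambda=n/K$ and $h=\eta\lambda$. Generate the cells independently as follows.

- With probability $h$, a cell is *heavy*. It has mass $1/n$ and effect $0$.
- Otherwise it is *light*. It has mass $1/K$ and effect $\delta u$, where $u\sim G$ under the alternative and $u\sim F$ under the null.

Divide the masses by their sum $Z$ to obtain cell probabilities, and use model (1).

We have $Z\ge1$ and $\mathbb E(Z-1)\le\eta$, so $Z\le1+20\eta$ with probability at least $0.95$. Under the alternative and for large $K$, at least $(1-2\eta)\gamma'K$ cells are light with effect $\delta$, again with probability at least $0.95$. So the population lies in $\mathcal A(K,r,\delta,\gamma)$ with probability at least $0.9$.

Draw a $\mathrm{Poisson}(12Zn)$ number of participants. Given the population, this number is at least $n$ with probability at least $0.9$, by Chebyshev's inequality. Consider the event that at least $n$ participants are drawn and the test stops within the first $n$. Its probability is at least $0.9\cdot0.9\cdot0.5>0.4$ under the alternative, and at most $\alpha$ under the null.

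The counts and votes of different cells are now independent. The full sample is obtained from them by shuffling and attaching independent treatments, in the same way under both hypotheses. Let $Q_0$ be the law of the data in a heavy cell: a $\mathrm{Poisson}(12)$ number of fair votes. Let $Q_G$ and $Q_F$ be the two laws for a light cell, whose count is $\mathrm{Poisson}(12\lambda)$.

The two laws of one cell are $hQ_0+(1-h)Q_G$ and $hQ_0+(1-h)Q_F$. Put $\Delta_j=\delta^j\int u^j\,d(G-F)$, so that $\Delta_j=0$ for $j<k$ and $|\Delta_j|\le2(a\delta)^j$. Expanding in products of votes as in Lemma A.5, the chi-squared divergence of these two laws is at most
$$\begin{aligned}\frac1h\sum\frac{(Q_G-Q_F)^2}{Q_0}&=\frac{e^{12-24\lambda}}h\sum_{m\ge0}\frac{(12\lambda^2)^m}{m!}\sum_{j\ge k}\binom mj\Delta_j^2\\&=\frac{e^{12(1-\lambda)^2}}h\sum_{j\ge k}\frac{(12\lambda^2)^j\Delta_j^2}{j!}\\&\le C\lambda^{2k-1}\delta^{2k}.\end{aligned}$$
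Summing over cells and applying (4) gives $CK\lambda^{2k-1}\delta^{2k}\ge L/11$, that is, $n\ge cR_k'$.

It remains to treat $n>K$. If $R_k'\le K$, there is nothing to prove. Otherwise $v=L/(K\delta^{2k})>1$, and
$$R_k'=Kv^{1/(2k-1)}\le Kv^{1/k}\le R_k.$$
The bound for equiprobable cells then applies. In all cases, $n\ge c(R_k+R_k')$ after decreasing $c$. ∎

### B.4 Proof of Thm. 3.4: HALT is optimal for every effect profile

The order is finite by Lemma A.4. Take $q$ and $s=\lfloor(k-1)/2\rfloor$ from that lemma. Implied constants below depend only on $G$.

**Upper bound.** Apply Lemma A.3 with $\gamma=1$, a small $\theta_0$ and a large $\Gamma$, and require $\delta_0\le\theta_0$. Put $q_\theta(t)=\theta^sq(t/\theta)$. Its coefficients are bounded uniformly for $\theta\le1$. So are the numbers
$$f_x=\omega_k(\psi_B(\tau(x)))\,q_\theta(\psi_B(\tau(x)))^2.$$

Write $u=\tau(x)/\delta$. Lemma A.1 gives $\psi_B(\tau(x))=\theta(u+O(\theta^2))$, and hence
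$$f_x=\begin{cases}\theta^k\big[uq(u)^2+O(\theta^2)\big],&k\text{ odd},\\ \tfrac12\theta^{k-1}\big[uq(u)^2+\theta u^2q(u)^2+O(\theta^2)\big],&k\text{ even}.\end{cases}$$
Polynomials are Lipschitz on $[-1,1]$. By the Wasserstein condition and Lemma A.4, the average $\bar f=K^{-1}\sum_xf_x$ therefore satisfies
$$\bar f=\begin{cases}\theta^k\big[\int uq^2\,dG+O(K^{-1/2}+\theta^2)\big],&k\text{ odd},\\ \tfrac12\theta^k\big[\int u^2q^2\,dG+O(K^{-1/2}/\theta+\theta)\big],&k\text{ even}.\end{cases}$$
In each case the displayed integral is positive. For even $k$, Lemma A.3(i) gives $K^{-1/2}/\theta\le\max\{3K^{-1/2}/\theta_0,K^{-1/4}\}$. Choosing first $\theta_0$ small and then $K_0$ large, we obtain $\bar f\ge c_3\theta^k$.

By (6), the quadratic form of $\bar H$ at $q_\theta$ is $W=\sum_xf_x\lfloor n_x/(kB)\rfloor$. The cells are equiprobable, so $\mathbb EW=\bar f\,\mathbb EN\ge c_1c_3\mu\theta^k$.

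Apply Lemma A.2 to the rescaled positive and negative parts of $f$, and to $N$. Since $\mathbb EN\le\mu$ and $\mu\ge\Gamma L$, with probability at least $1-3\alpha/10$ we have
$$W\ge c_1c_3\mu\theta^k-O(\sqrt{\mu L})\qquad\text{and}\qquad N\le2\mu.$$
Moreover, $\sqrt{\mu L}\le\sqrt{\mu\ell}\le\mu\theta^k/\sqrt\Gamma$. For large $\Gamma$, it follows that $\lambda_{\max}(\bar H)\ge W/\|\mathbf q_\theta\|_2^2>2b$. Together with (5), this proves (a).

**Lower bound.** Let $F$ be a finitely supported probability measure on $(-\infty,0]$ that matches $k-1$ moments of $G$. Decrease $\delta_0$ so that Lemma A.5 applies.

Let $\hat G$ be the empirical measure of $K$ independent draws from $G$. Its Wasserstein-1 distance from $G$ is the $L^1$ distance between the distribution functions, whose expectation is at most $\int_{-1}^1(4K)^{-1/2}\,dt=K^{-1/2}$. By Markov's inequality, a population drawn under $P_G$ lies in $\mathcal G(K,\delta,G)$ with probability at least $0.9$.

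Thus $P_G(T\le n)\ge0.45$ and $P_F(T\le n)\le\alpha$. Lemma A.5 and (4) give $n\ge cR_k$. ∎

### B.5 Proof of Cor. 3.5: Optimal expected stopping time

The levels sum to $\alpha/3$, so the test has level $\alpha$ by Thm. 3.2.

At checkpoint $j$, the quantity $L$ becomes $L+j\log4\le(1+j)L$, so the rate is at most $(1+j)R$. Choose $j_0$ such that $2^j\ge C(1+j)$ for all $j\ge j_0$. The upper bounds give $\mathbb P(T>2^j\lceil R\rceil)\le4^{-j}$ for these $j$. Hence
$$\mathbb ET\le\lceil R\rceil\Big(2^{j_0}+\sum_{j\ge j_0}2^{j+1}4^{-j}\Big)=O(R).$$

Conversely, suppose that a level-$\alpha$ test has $\mathbb ET\le m$ throughout the class. Markov's inequality gives $\mathbb P(T\le2m)\ge1/2$, and the lower bounds yield $2m\ge cR$. ∎
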